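# Why Must De-noising Auto-Encoders Be Sparse?

Claude

*Autonomous unpublished manuscript*

## Abstract

De-noising auto-encoders produce sparse codes although their objective has no sparsity penalty. Existing explanations rely on small-noise expansions or on data that is sparse by construction. We prove that sparsity follows from de-noising itself. For tied weights and independent bounded or Gaussian corruption, the de-noising loss bounds the number of hidden units that respond to the corruption. The bound holds for every data distribution and every parameter value, depends on neither width nor input dimension, and is optimal up to a constant factor. For ReLU units of unit length and Gaussian noise of variance $\sigma^2$, it reads
$$\mathbb E\|h(x)\|_0\le\frac{2\pi}{\pi-1}\cdot\frac{\text{de-noising loss}}{\sigma^2},$$
and the constant is sharp. We characterize the activation functions that obey such a law. We also show that minimizers compete with $\ell_0$-penalized auto-encoders, relate the number of active units to the dimension of the data, and give versions for stochastic gradient descent and for untied deep encoders.

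## 1 Introduction

A de-noising auto-encoder (DAE) is trained to recover a sample from a corrupted copy (Vincent et al., 2008). Nothing in this task mentions sparsity. Yet the learned biases tend to be negative, and few units fire on any given input (Konda et al., 2014; Bricken et al., 2023).

Arpit et al. (2016) asked for the reason. Assuming whitened data and Gaussian residuals, they showed that a regularizer with a large enough bias gradient lowers the mean pre-activation. They brought the DAE into this framework through a Taylor expansion in the noise, following a line of work that includes Bishop (1995) and Poole et al. (2014). Their argument does not say how sparse the code becomes. It also misses one of their own observations: a ReLU DAE with unit-length weight vectors grows sparser with the noise, although its expanded regularizer has zero bias gradient.

Later work treats parts of the question. Bricken et al. (2023) identify implicit loss terms created by noise and study the resulting sparsity experimentally. Rangamani et al. (2017) and Nguyen et al. (2018) analyze auto-encoders near a planted sparse dictionary. Dorrell (2026) studies optimal dictionaries when sparsity is imposed explicitly. Mardani et al. (2019) relate activation counts to Stein's degrees of freedom. In our Gaussian setting, that relation and the Cauchy–Schwarz inequality bound the count by $\sqrt{n\cdot\text{loss}}/\sigma$, which grows with the input dimension $n$. Heckel et al. (2018) prove the opposite implication, that a low-dimensional code removes noise. We know of no earlier distribution-free, dimension-free theorem showing that a network which removes noise must have a sparse code.

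We prove such a theorem. The difficulty is cancellation: each active unit passes noise to the output, but other units might subtract it again. Part I shows that tied weights limit this cancellation. The reconstruction map is the gradient of a convex function, and we combine this convexity with the transport inequalities of Marton and Talagrand. Part II draws the consequences for trained networks. All proofs are in the appendix.

## 2 De-noising Auto-Encoders and Sparse Representation

Let $x\in\mathbb R^n$ have any distribution with $\mathbb E\|x\|^2<\infty$, such as that of a finite training set. Let $y$ be a corrupted copy of $x$. A tied auto-encoder with $m$ units computes
$$h(y)=s(Wy+b),\qquad f(y)=W^\top h(y)+c .$$
The rows of $W$ are $w_1,\dots,w_m$, and the activation $s$ is non-decreasing and 1-Lipschitz. The objective is $\mathcal J=\mathbb E\|f(y)-x\|^2$. Writing
$$\bar f(x)=\mathbb E[f(y)\mid x],\qquad \mathcal R(x)=\mathbb E\big[\|f(y)-\bar f(x)\|^2\,\big|\,x\big],$$
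we have the exact decomposition
$$\mathcal J=\mathbb E\|x-\bar f(x)\|^2+\mathbb E\,\mathcal R(x).\tag{1}$$
Thus $\mathcal R$ is the regularizer created by the corruption, and $\mathbb E\mathcal R\le\mathcal J$. Logarithms are natural, and $G$ denotes a standard Gaussian scalar.

### 2.1 Part I: What forces sparsity?

#### 2.1.1 Sparsity and our assumption

Put $\bar x=\mathbb E[y\mid x]$ and $a_j=w_j\cdot\bar x+b_j$. For mean-preserving corruption, $\bar x=x$. Unit $j$ is *active* if $a_j$ exceeds a fixed threshold $a_0$, and $K(x)$ is the number of active units. For ReLU we take $a_0=0$, so $K(x)=\|h(\bar x)\|_0$. The average activation fraction is $\mathbb EK/m$.

Our standing assumption concerns only the corruption, which the user chooses.

**Assumption 1.** Given $x$, the coordinates of $y$ are independent. Either each lies in an interval of length $D$, or each is Gaussian with variance at most $D^2$.

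The first two results hold for a wider class of encoders. Call an encoder *$L$-smooth* if $h(y)=\nabla\Psi(Wy+b)$ for a convex $\Psi$ with $L$-Lipschitz gradient. The decoder is still $W^\top h+c$. The encoder above is 1-smooth, with $\Psi(u)=\sum_j\int_0^{u_j}s$.

**Lemma 1.** Let Assumption 1 hold and let the encoder be $L$-smooth. Fix $x$ and take expectations over the corruption. For every finitely valued function $Y$ of $y$, with entropy $H(Y)$,
$$\mathbb E\big\|\mathbb E[h\mid Y]-\mathbb Eh\big\|^2\le LD\sqrt{8H(Y)\,\mathcal R(x)} .$$

Spending one bit of $Y$ on each responsive unit gives our main result.

**Theorem 1.** Let Assumption 1 hold and let the encoder be $L$-smooth. Fix $x$, and let $\delta_j=\mathbb E|h_j(y)-\mathbb Eh_j(y)|$ be the response of unit $j$ to the corruption. For all $W,b,c$ and all $\tau>0$,
$$\#\{j:\delta_j\ge\tau\}\le\frac{6L^2D^2}{\tau^4}\,\mathcal R(x).$$
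For $L=1$ and any $D,\tau$, the constant $6$ cannot be replaced by a number below $1/4$.

**Interpretation.** Each responsive unit costs a fixed amount of loss. No arrangement of the other units avoids this cost, however many there are and however correlated their weights are.

The theorem also covers lateral and top-down connections. Suppose $h=\mathrm{ReLU}(Wy+b+Ah)$, where $A$ is symmetric and $I-A\succeq I/L$. This encoder is $L$-smooth, with
$$\Psi(u)=\max_{h\ge0}\big[u\cdot h-\tfrac12h^\top(I-A)h\big].$$
Upper layers correspond to zero rows of $W$. The theorem therefore counts responsive units in all layers of such a network at once.

To pass from responsive units to active ones, we need $s$ to keep rising above its threshold.

**Corollary 1.** Let Assumption 1 hold, and suppose $s'\ge\lambda>0$ almost everywhere on $(a_0,\infty)$. Suppose that, given $x$, every non-constant coordinate of $y$ has kurtosis at most $\beta$, where $\beta\ge3$. Put $\tau_j^2=\operatorname{Var}(w_j\cdot y\mid x)$. Then
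$$\#\{j\text{ active}:\tau_j\ge\tau\}\le\frac{C_\beta D^2}{(\lambda\tau)^4}\,\mathcal R(x),\qquad C_\beta=6\cdot8^4\beta^6 .$$
In particular, if the rows have unit length and every coordinate has conditional variance at least $\sigma^2$, then $\mathbb EK\le C_\beta D^2\mathcal J/(\lambda\sigma)^4$.

We have not optimized $C_\beta$. Consider the two classical discrete corruptions at rate $q\in(0,1)$, each divided by $1-q$ to preserve the mean. The last bound applies to salt-and-pepper noise on any data in $[-1,1]^n$, and to masking noise on any data in $\{\pm1\}^n$. For masking on other bounded data, the first bound applies with $\tau_j^2=\frac q{1-q}\sum_iw_{ji}^2x_i^2$.

For isotropic Gaussian noise there is no cancellation at all, and we obtain the exact constant
$$\kappa=\frac{2\pi}{\pi-1}<2.94 .$$

**Theorem 2.** Let $y=x+\sigma z$ with $z\sim N(0,I)$. The following hold for all $x,W,b,c$ and all $\sigma>0$.

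(a) $\mathcal R(x)\ge\sum_j\|w_j\|^2\operatorname{Var}(h_j(y)\mid x)$.

(b) For ReLU, $\sum_{j\text{ active}}\|w_j\|^4\le\kappa\mathcal R(x)/\sigma^2$. Hence, with unit rows,
$$\mathcal J\ \ge\ \mathbb E\|x-\bar f(x)\|^2+\frac{\sigma^2}{\kappa}\,\mathbb E\|h(x)\|_0 ,\tag{2}$$
and $\kappa$ cannot be decreased.

(c) For ReLU and $w_j\ne0$,
$$\frac{\partial\mathcal R(x)}{\partial b_j}\ge2\|w_j\|^2\Pr(h_j(y)=0\mid x)\,\mathbb E[h_j(y)\mid x]>0 .$$

The weights $\|w_j\|^4$ already appear in the expansion of Arpit et al. (2016, Theorem 3). Part (b) has no remainder term, and so applies at every noise level and width.

#### 2.1.2 Which activation functions force sparsity?

Theorem 2 gives a condition that is both necessary and sufficient.

**Corollary 2.** Fix $s$, $a_0$ and the Gaussian noise level $\sigma$. The smallest $C$ such that $\mathbb EK\le C\mathcal J$ for all data distributions and all networks with unit rows is
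$$C=\Big(\inf_{a>a_0}\operatorname{Var}s(a+\sigma G)\Big)^{-1}.$$
It is finite if and only if $\liminf_{a\to\infty}[s(a+\ell)-s(a)]>0$ for some $\ell>0$.

**ReLU and Softplus.** Both satisfy the condition. They also satisfy Corollary 1, with $\lambda=1$ and $\lambda=s'(a_0)$ respectively.

**Sigmoid.** Every bounded activation fails the condition, because a saturated unit is active without passing noise. For the sigmoid, replacing $(w_j,b_j,c)$ by $(-w_j,-b_j,c+w_j)$ leaves $f$ unchanged. If $a_0<0$, one of the two versions of unit $j$ is active on at least half of the data. So when a decoder bias is allowed, every sigmoid network has a copy with the same loss and activation fraction at least $1/2$.

### 2.2 Part II: How sparse are trained auto-encoders?

Unless stated otherwise, this part concerns ReLU networks with unit rows and Gaussian noise.

**1) Minimizers at any noise level.** Inequality (2) has a converse up to a logarithm.

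**Theorem 3.** Let $(h^\circ,f^\circ)$ be any tied ReLU network with $m$ unit rows such that $f^\circ$ is $\Lambda$-Lipschitz. Every network of the same width with $\mathcal J\le\inf\mathcal J+\sigma^2$ satisfies
$$\mathbb E\|x-\bar f(x)\|^2+\frac{\sigma^2}{\kappa}\mathbb E\|h(x)\|_0\le3\,\mathbb E\|x-f^\circ(x)\|^2+3\sigma^2\Big(1+\Lambda(1+4\log m)\,\mathbb E\|h^\circ(x)\|_0\Big).$$

Thus, whenever the data admits a stable sparse auto-encoder, a DAE minimizer matches its $\ell_0$-penalized cost up to a logarithmic factor. No generative model is assumed.

**Remark 1.** Suppose the data is whitened, and call a unit *frequent* if it is active on more than a fraction $p$ of the inputs. By (2), there are at most $\kappa\mathcal J/(p\sigma^2)$ frequent units. Let $\Pi$ project onto the orthogonal complement of their rows. Then
$$\mathbb E\|\Pi x\|^2\ge n-\frac{\kappa\mathcal J}{p\sigma^2},\qquad\mathbb E\|\Pi f(y)-\Pi x\|^2\le\mathcal J,$$
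and no frequent unit contributes to $\Pi f$. So if $\mathcal J\ll n\min(1,p\sigma^2)$, rarely active units reconstruct almost all of the variance. In this sense the code is also distributed.

**2) Minimizers at small noise.** Call a measurable $d:\mathbb R^n\to\{0,\dots,n\}$ a *dimension function* for the data if
$$\Pr\big(x\in A,\ d(x)>\dim A\big)=0\quad\text{for every affine subspace }A.$$
For a finite mixture of densities on affine subspaces, one can take $d(x)$ to be the dimension of the component that generated $x$.

**Theorem 4.** Fix $m$, the data distribution and a dimension function $d$. Let $\sigma\to0$ along a sequence, and take any networks with $J_0=\limsup\mathcal J/\sigma^2<\infty$. Then
$$\limsup\mathbb E\,|K(x)-d(x)|\le\kappa\,\big(J_0-\mathbb E\,d(x)\big).$$
In particular, suppose the data lies in an affine subspace of dimension $k\le m$ and gives no mass to smaller ones. Then all networks with $\mathcal J\le\inf\mathcal J+o(\sigma^2)$ satisfy $\mathbb E|K(x)-k|\to0$.

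For any data with a density and any $m\ge n$, the activation fraction of minimizers therefore tends to exactly $n/m$.

**3) Stochastic gradient descent.** With unit rows, (2) holds at every iterate of every training method. Some control of the loss is still needed to deduce sparsity, as the next example shows.

**Remark 2.** Let $x$ be uniform on $\{\pm1\}^n$, and add independent bounded centered noise of variance $\sigma^2$ to each coordinate. For large biases all units are always on, and
$$\mathcal J=(1+\sigma^2)\|W^\top W\|_F^2-2m+n+\|W^\top b+c\|^2 .$$
Since $\operatorname{tr}W^\top W=m$, any unit-row $W$ with $W^\top W=(m/n)I$, together with $c=-W^\top b$, gives a fully dense local minimum.

When the rows are allowed to shrink, we get a guarantee from every initialization. Write $\theta=(W,b,c)$ and $\Gamma(\theta)=\|W\|_F^2+\|b\|^2+2\|c\|^2$.

**Theorem 5.** Take ReLU units and any corruption with finite second moments. Let $\theta_{t+1}=\mathcal P(\theta_t-\eta g_t)$, where $g_t$ is the mean gradient on a fresh mini-batch and $\mathcal P$ does not increase $\Gamma$. If $\mathbb E\|g_t\|^2\le B$ for all $t$, then
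$$\frac1T\sum_{t<T}\mathbb E\,\mathcal R_{\theta_t}(x)\le M:=\frac{\mathbb E\|x\|^2}4+\frac{\Gamma(\theta_0)}{8\eta T}+\frac{\eta B}4 .$$
Under Gaussian noise, the expected number of active units with $\|w_j\|\ge r$, averaged over time, is at most $\kappa M/(\sigma^2r^4)$.

Weight decay and max-norm are admissible choices of $\mathcal P$. A finite $B$ exists if $\mathcal P$ has bounded range and $x,y$ have finite fourth moments. For small steps and long runs, the bound depends only on $r$ and the signal-to-noise ratio $\mathbb E\|x\|^2/\sigma^2$.

**4) Untied and deep encoders.** Without tying, two identical units with opposite decoder vectors can be added at no cost, so some condition is needed. It suffices that each active unit responds positively to the feature it writes.

**Theorem 6.** Let $y=x+\sigma z$ and $f(y)=\sum_{j=1}^mv_jh_j(y)+c$, where $h$ is any Lipschitz encoder. Suppose $v_j\cdot\nabla h_j\ge\gamma>0$ almost everywhere on $\{h_j\ne0\}$. If $N=\mathbb E\|h(y)\|_0\ge1$, then
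$$N\le\frac{7\,\mathcal J}{\gamma^2\sigma^2}\log\frac{em}N .$$
The logarithm is necessary, even for tied networks.

For a one-layer ReLU encoder the condition is $v_j\cdot w_j\ge\gamma$. Tied unit rows have $\gamma=1$, so their codes are sparse on corrupted inputs too.

## 3 Empirical Observations Revisited

We report no new experiments. Instead we compare our results with three findings of Arpit et al. (2016).

### 3.1 Why does more noise give a sparser code?

Normalize the data so that $\mathbb E\|x\|^2=n$. The rule $y\mapsto y/(1+\sigma^2)$ has loss $n\sigma^2/(1+\sigma^2)$. By (2), every ReLU network with unit rows that does at least this well has activation fraction at most
$$\frac{\kappa n}{m(1+\sigma^2)} .$$
This ceiling falls as the noise grows. It is lower still when the network exploits structure in the data.

### 3.2 Why does the DAE differ from its marginalized versions?

With ReLU and unit rows, the contractive and marginalized de-noising penalties are multiples of $\|h(x)\|_0$. They are piecewise constant, so back-propagation receives no signal from them. Arpit et al. attributed the different behaviour of the DAE to finite sampling of the corruption. Theorem 2(c) shows that the exactly averaged regularizer already has a strictly positive gradient in every bias. It is the Taylor expansion that loses this gradient.

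### 3.3 Why does fixing the weight length help?

Replace a ReLU unit by $k$ copies with weights and bias scaled by $k^{-1/2}$. This preserves $f$ and multiplies that unit's contribution to $K$ by $k$. So the loss cannot bound the plain count when lengths are free. It bounds $\sum_{j\text{ active}}\|w_j\|^4$, which becomes the count when the rows have unit length.

## 4 Conclusion and Discussion

We have shown that a) the de-noising loss of a tied auto-encoder bounds its number of responsive units, whatever the data, width and dimension; b) under Gaussian noise and unit rows, the objective dominates an $\ell_0$ penalty exactly when the activation keeps growing at a linear rate; and c) minimizers compete with $\ell_0$-penalized auto-encoders, and at small noise their activity reflects the dimension of the data.

We do not prove that gradient descent with fixed row lengths reaches a small loss. Remark 2 shows that this cannot hold from every initialization under bounded noise. Our results also do not exclude dead units or identify the learned features.

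## Appendix: Supplementary Proofs

We use three published facts. In the first two, $Q\ll P$, the pair $(\mu,\mu')$ is either ordering of $(P,Q)$, and infima run over couplings $U\sim\mu$, $U'\sim\mu'$.

**(F1)** (Marton, 1996; Samson, 2000, Theorem 1.) If $P$ is a product measure, then
$$\inf\sum_i\mathbb E\big[\Pr(U_i\ne U_i'\mid U)^2\big]\le2\,\mathrm{KL}(Q\|P).$$

**(F2)** (Talagrand, 1996.) If $P=N(0,I)$, then $\inf\mathbb E\|U-U'\|^2\le2\,\mathrm{KL}(Q\|P)$.

**(F3)** (Nesterov, 2004, Theorem 2.1.5.) If $\Psi$ is convex with $L$-Lipschitz gradient, then
$$\Psi(u')\ge\Psi(u)+\nabla\Psi(u)\cdot(u'-u)+\tfrac1{2L}\|\nabla\Psi(u')-\nabla\Psi(u)\|^2 .$$

### Proof of Lemma 1

Let $P$ be the law of $y$ given $x$. As in Marton's concentration argument, we compare $P$ with its conditionings. Fix a value $\omega$ of $Y$ with probability $p_\omega>0$, and let $Q=P(\cdot\mid Y=\omega)$. Then $\mathrm{KL}(Q\|P)=\ell_\omega:=\log(1/p_\omega)$. For either ordering,
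$$\inf\mathbb E\big\|U-\mathbb E[U'\mid U]\big\|^2\le2D^2\ell_\omega.\tag{3}$$
In the bounded case this follows from (F1), because $|U_i-\mathbb E[U_i'\mid U]|\le D\Pr(U_i\ne U_i'\mid U)$. In the Gaussian case it follows from (F2), rescaling and Jensen's inequality.

Define $F(u)=\Psi(Wu+b)-u\cdot W^\top\mathbb E_Ph$. Its gradient is $g=f-\bar f(x)$, so $\mathbb E_P\|g\|^2=\mathcal R(x)$. Since $F$ grows at most quadratically, all expectations below are finite. By (F3),
$$F(U')-F(U)\ge g(U)\cdot(U'-U)+\tfrac1{2L}\|h(U')-h(U)\|^2 .$$
Take expectations. In the first term on the right, condition on $U$ and use Cauchy–Schwarz. In the second, use Jensen's inequality. Optimizing the coupling with (3) gives
$$\mathbb E_{\mu'}F-\mathbb E_\mu F\ge-D\sqrt{2\ell_\omega}\,\|g\|_{L^2(\mu)}+\tfrac1{2L}\|\mathbb E_Qh-\mathbb E_Ph\|^2 .$$
Add this inequality over the two orderings. The left sides cancel, leaving
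$$\|\mathbb E_Qh-\mathbb E_Ph\|^2\le LD\sqrt{2\ell_\omega}\,\big(\|g\|_{L^2(P)}+\|g\|_{L^2(Q)}\big).$$
Now average over $\omega$. We have $\sum_\omega p_\omega\ell_\omega=H(Y)$ and $\sum_\omega p_\omega\|g\|_{L^2(Q)}^2=\mathcal R(x)$. By Cauchy–Schwarz, the average of the right side is at most $2LD\sqrt{2H(Y)\mathcal R(x)}$. ∎

### Proof of Theorem 1

Let $S=\{j:\delta_j\ge\tau\}$ and $k=|S|$. For $j\in S$, put $Y_j=1$ if $h_j>\mathbb Eh_j$ and $Y_j=-1$ otherwise. The vector $Y=(Y_j)_{j\in S}$ has entropy at most $k\log2$. Moreover,
$$\delta_j=\mathbb E\big[(\mathbb E[h_j\mid Y]-\mathbb Eh_j)\,Y_j\big]\le\big\|\mathbb E[h_j\mid Y]-\mathbb Eh_j\big\|_{L^2}.$$
Squaring, summing over $S$ and applying Lemma 1 gives $k\tau^2\le LD\sqrt{8k(\log2)\mathcal R(x)}$. The bound follows because $8\log2<6$.

For sharpness, take $m=n$, $W=\varepsilon I$ with $\varepsilon=2\tau/D$, and $y$ uniform on $\{\pm D/2\}^n$. Use ReLU with biases so large that all units are always on. Then every $\delta_j$ equals $\tau$, and $\mathcal R=m\varepsilon^4D^2/4$. Hence $m=D^2\mathcal R/(4\tau^4)$. ∎

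### Proof of Corollary 1

Fix $x$ and an active unit with $\tau_j\ge\tau$. Put $Z=w_j\cdot(y-\bar x)$. Independence and $\beta\ge3$ give $\mathbb EZ^4\le\beta\tau_j^4$. Hölder's inequality, in the form $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, then gives
$$\mathbb EZ_+=\mathbb EZ_-\ge\frac{\tau_j}{2\sqrt\beta},\qquad\text{and so}\qquad\Pr(Z\le0)\ge\frac{(\mathbb EZ_-)^2}{\mathbb EZ^2}\ge\frac1{4\beta}.$$
Let $Z'$ be an independent copy of $Z$. On $\{Z>0,\ Z'\le0\}$ we have $s(a_j+Z)-s(a_j+Z')\ge\lambda Z$. By the triangle inequality and symmetry,
$$\delta_j\ge\tfrac12\mathbb E|s(a_j+Z)-s(a_j+Z')|\ge\lambda\,\mathbb EZ_+\Pr(Z'\le0)\ge\frac{\lambda\tau}{8\beta^{3/2}} .$$
Apply Theorem 1 with $L=1$. For the last claim, unit rows give $\tau_j\ge\sigma$ for all $j$, and (1) gives $\mathbb E\mathcal R\le\mathcal J$. ∎

### Proof of Theorem 2

We first recall a classical sign rule. If $(X,X')$ is jointly Gaussian and $\phi,\psi$ are non-decreasing with finite second moments, then
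$$\operatorname{Cov}(X,X')\cdot\operatorname{Cov}(\phi(X),\psi(X'))\ge0.\tag{4}$$
This is trivial if either variable is constant. Otherwise standardize them, let $\rho$ be their correlation, and write
$$X=\sqrt{|\rho|}\,G_0+\sqrt{1-|\rho|}\,G_1,\qquad X'=\operatorname{sign}(\rho)\sqrt{|\rho|}\,G_0+\sqrt{1-|\rho|}\,G_2$$
with independent standard Gaussians. The second covariance in (4) equals that of the conditional means given $G_0$. These are monotone in the same direction if $\rho>0$ and in opposite directions if $\rho<0$. Chebyshev's association inequality gives (4).

(a) Given $x$, we have $\mathcal R=\sum_{j,k}(w_j\cdot w_k)\operatorname{Cov}(h_j,h_k)$. The pre-activations of units $j$ and $k$ have covariance $\sigma^2w_j\cdot w_k$, so every term is non-negative by (4). Keep the diagonal terms.

(b) Let $\nu(t)=\operatorname{Var}(t+G)_+$. Then
$$\nu'(t)=2\Pr(t+G\le0)\,\mathbb E(t+G)_+>0,\qquad\nu(0)=\frac12-\frac1{2\pi}=\frac1\kappa,\qquad\lim_{t\to\infty}\nu(t)=1 .$$
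Part (a) becomes
$$\mathcal R(x)\ge\sigma^2\sum_{j:\,w_j\ne0}\|w_j\|^4\,\nu\Big(\frac{a_j}{\sigma\|w_j\|}\Big).\tag{5}$$
Active units have $a_j>0$, which proves the first inequality. Inequality (2) then follows from (1).

For sharpness, take $x=0$, $W=I$, $b_j=\varepsilon>0$ and $c=-\mathbb Eh(y)$. Then $K=n$ and $\mathcal J=n\sigma^2\nu(\varepsilon/\sigma)$. Let $\varepsilon\downarrow0$.

(c) By dominated convergence,
$$\frac{\partial\mathcal R}{\partial b_j}=2\sum_k(w_j\cdot w_k)\operatorname{Cov}(\mathbf 1\{h_j>0\},h_k).$$
All terms are non-negative by (4), and the term $k=j$ is the stated bound. ∎

### Proof of Corollary 2

Put $V(a)=\operatorname{Var}s(a+\sigma G)$. Theorem 2(a) gives $\mathcal J\ge\mathbb EK\cdot\inf_{a>a_0}V(a)$. Conversely, take $m=n=1$, $x=0$, $w_1=1$, $b_1=a>a_0$ and $c=-\mathbb Eh(y)$. Then $K=1$ and $\mathcal J=V(a)$. This identifies $C$.

Suppose $s(a+\ell)-s(a)\ge\varepsilon>0$ for all $a\ge a_1$, where $a_1>a_0$. Comparing two independent copies gives
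$$V(a)\ge\varepsilon^2\Pr(G\le0)\Pr(\sigma G\ge\ell)\qquad(a\ge a_1).$$
On $[a_0,a_1]$, the function $V$ is continuous, and it is positive because $s$ is not constant. So $C<\infty$.

If the condition fails, then for each integer $k\ge1$ there is $t_k>a_0$ with $s(t_k+k)-s(t_k-k)\le1/k$. Since $s$ is 1-Lipschitz,
$$V(t_k)\le k^{-2}+\sigma^2\,\mathbb E\big[G^2\mathbf 1\{\sigma|G|>k\}\big]\to0 .\qquad∎$$

### Proof of Theorem 3

Let $S=S(x)$ be the active set of the comparison network, and let $W^\circ_S$ contain its rows indexed by $S$. At almost every point near $x$, the active set contains $S$. The Jacobian of $f^\circ$ at such a point dominates $(W_S^\circ)^\top W_S^\circ$, so $\|W_S^\circ\|_{\rm op}^2\le\Lambda$.

Lower every bias of the comparison network by $t\sigma$, where $t=2\sqrt{\log m}$, and call the result $(h',f')$. Put $G_j=w_j^\circ\cdot z$. Then
$$f'(y)-x=\big(f^\circ(x)-x\big)+\sum_{j\in S}w_j^\circ\big(h_j'(y)-h_j^\circ(x)\big)+\sum_{j\notin S}w_j^\circ h'_j(y).$$
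For $j\in S$ we have $|h_j'(y)-h_j^\circ(x)|\le\sigma|G_j-t|$. The first sum therefore has mean square at most $\Lambda\sigma^2(1+t^2)\,\mathbb E|S|$.

For $j\notin S$ we have $0\le h'_j(y)\le\sigma(G_j-t)_+$, and $\mathbb E(G-t)_+^2\le\frac12e^{-t^2/2}=\frac1{2m^2}$. By Minkowski's inequality, the second sum has mean square at most $\sigma^2/2$. Hence
$$\inf\mathcal J\le3\,\mathbb E\|f^\circ(x)-x\|^2+3\Lambda\sigma^2(1+4\log m)\,\mathbb E|S|+\tfrac32\sigma^2 .$$
Add $\sigma^2$ and apply (2). ∎

### Proof of Theorem 4

Fix $T>0$. Let $S(x)=\{j:a_j>T\sigma\}$, $K_1=|S(x)|$ and $K_0=K-K_1$. For a set $S$ of units, put $A_S=c+\operatorname{span}\{w_j:j\in S\}$. A unit outside $S(x)$ has $0\le\mathbb E[h_j\mid x]\le(T+1)\sigma$. Therefore
$$\operatorname{dist}(x,A_{S(x)})\le\|x-\bar f(x)\|+m(T+1)\sigma ,$$
and the right side tends to $0$ in probability by (1).

We claim that $\Pr(K_1<d)\to0$. If not, there are a fixed set $S$, a number $\varepsilon>0$ and a subsequence along which $\Pr(S(x)=S,\ d>|S|)\ge2\varepsilon$. For each $\eta>0$ we then have, eventually,
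$$\Pr\big(\operatorname{dist}(x,A_S)\le\eta,\ d>|S|\big)\ge\varepsilon.\tag{6}$$
Since the data distribution is fixed, the subspaces $A_S$ eventually meet a fixed ball. Along a further subsequence, their distance functions converge pointwise to that of an affine subspace $A$ with $\dim A\le|S|$. By the reverse Fatou lemma, (6) holds for $A$ and every $\eta>0$. Letting $\eta\downarrow0$ contradicts the definition of $d$.

By (5), $\mathcal R/\sigma^2\ge\nu(T)K_1+K_0/\kappa$. Since $\kappa\ge1$,
$$|K-d|\le\kappa\Big(\frac{K_0}\kappa+K_1-d+2(d-K_1)_+\Big)\le\kappa\Big(\frac{\mathcal R}{\sigma^2}+m\big(1-\nu(T)\big)-d+2n\mathbf 1\{K_1<d\}\Big).$$
Take expectations, let $\sigma\to0$, and then let $T\to\infty$.

For the last statement, take $d\equiv k$ and write the subspace as $x_0+E$ with $x_0\perp E$. Let $w_1,\dots,w_k$ be an orthonormal basis of $E$. Give these units bias $t$ and all other units bias $-t$, and put $c=x_0-t\sum_{j\le k}w_j$. As $t\to\infty$, $f(y)$ converges in $L^2$ to the projection of $y$ onto $x_0+E$. Hence $\inf\mathcal J\le k\sigma^2$, and so $J_0\le k$. ∎

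### Proof of Theorem 5

ReLU satisfies $a\,s'(a)=s(a)$, whatever value is assigned to $s'(0)$. The derivative of $f(y)$ in the parameter direction $(W,b,2c)$ is therefore $2f(y)$, and that of the sample loss is $4f\cdot(f-x)$. Expanding $\Gamma$ gives
$$\mathbb E\Gamma(\theta_{t+1})\le\mathbb E\Gamma(\theta_t)-8\eta\,\mathbb E\big[f_{\theta_t}(y)\cdot(f_{\theta_t}(y)-x)\big]+2\eta^2B .$$
For fixed parameters and fixed $x$,
$$\mathbb E[f\cdot(f-x)\mid x]=\mathcal R(x)+\|\bar f\|^2-\bar f\cdot x\ge\mathcal R(x)-\tfrac14\|x\|^2 .$$
Sum over $t<T$, use $\Gamma\ge0$, and divide by $8\eta T$. The last claim follows from Theorem 2(b). ∎

### Proof of Theorem 6

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\operatorname{div}f=\sum_jv_j\cdot\nabla h_j\ge\gamma\|h\|_0$ almost everywhere. Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E[z\cdot(f(y)-x)]=\sigma\,\mathbb E\operatorname{div}f(y)\ge\sigma\gamma N .$$
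For a set $S$ of units, let $\Pi_S$ project onto the span of $c-x$ and $\{v_j:j\in S\}$. Let $\hat S$ be the support of $h(y)$. Since $f(y)-x$ lies in the range of $\Pi_{\hat S}$, Cauchy–Schwarz gives
$$\sigma^2\gamma^2N^2\le\mathcal J\cdot\mathbb E\|\Pi_{\hat S}z\|^2.\tag{7}$$

We bound the last factor by a weighted form of the usual union bound over subspaces (compare Heckel et al., 2018). For fixed $S$ and $x$, we have $\mathbb E\exp(\|\Pi_Sz\|^2/4)\le2^{(|S|+1)/2}$. With $p=N/m$, it follows that
$$\mathbb E\Big[p^{|\hat S|}\,2^{-(|\hat S|+1)/2}\,e^{\|\Pi_{\hat S}z\|^2/4}\Big]\le\sum_Sp^{|S|}=(1+p)^m\le e^N .$$
Jensen's inequality and $1\le N\le m$ yield
$$\mathbb E\|\Pi_{\hat S}z\|^2\le4N\log\frac{em}N+2(N+1)\log2\le7N\log\frac{em}N .$$
Substituting into (7) proves the bound.

To see that the logarithm is needed, take a tied ReLU network with $x=0$, $W=I$, $c=0$ and $b_j=-t\sigma$. Then $N=m\Pr(G>t)$. Since $\Pr(G>t+u\mid G>t)\le e^{-tu}$, we have $\mathcal J\le2\sigma^2N/t^2$. Let $t\to\infty$, with $m$ large enough that $N\ge1$. Then $t^2/2\sim\log(m/N)$, so
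$$N\ge(1-o(1))\,\frac{\mathcal J}{\sigma^2}\log\frac mN .\qquad∎$$
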